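\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\nindep}{\not\!\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Necessary and sufficient conditions for the consistency of\\ kernel conditional permutation tests on functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence of random functions $X$ and $Y$ given $Z$ can be tested by computing the Hilbert-Schmidt conditional independence criterion (\textsc{hscic}) and calibrating it with the conditional permutation test (\textsc{cpt}). Laumann et al.\ state that this test is consistent if the regularisation strength $\lambda_n$ tends to zero more slowly than $n^{-1/2}$. However, their argument does not control the permuted statistics. We determine exactly when the test is consistent. It can detect every alternative with a given law of $(X,Z)$ if and only if almost every conditional law of $X$ given $Z$ is a point mass or is absolutely continuous with respect to the law of $X$. With squared-exponential kernels on function spaces, it detects all such alternatives if and only if $\lambda_n\to0$, $\liminf n\lambda_n>0$, and the number of sweeps of the permutation sampler tends to infinity, however slowly. The type-II error is then exponentially small, without smoothness assumptions and even if $\lambda_n$ is chosen from the data. We also find the limit of the permuted statistic under an arbitrary law, and identify all alternatives that the \textsc{cpt} can detect with any statistic. For Gaussian $(X,Z)$, the test is either exponentially consistent or never rejects.
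\end{abstract}

\section{Introduction}

Many studies record a whole curve for each variable and each unit, and ask which variables act on which. Constraint-based causal discovery answers this through a sequence of conditional independence tests \citep{spirtes}. An edge is deleted as soon as one test fails to reject, so the learnt graph is reliable only if the tests detect the dependences that are present.

\citet{laumann} proposed a test of $X\indep Y\mid Z$ for such data. It sums the empirical \textsc{hscic} \citep{park} over the sample and compares the result with its values on copies of the data produced by the \textsc{cpt} \citep{berrett}. Their Theorem~1 asserts consistency when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The proof shows that the observed sum eventually exceeds any fixed multiple of $\sqrt n$. The critical value of the test, however, comes from the permuted copies. These reuse the observed values of $X$, which carry information about $Y$ under the alternative, and they are usually drawn by a Markov chain that need not have mixed.

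Here we analyse the complete procedure. As a motivating example, let $Z$ be a Brownian motion and let $X(t)=\int_0^tZ(s)\,ds+\epsilon(t)$. If the noise $\epsilon$ is an independent Brownian motion, the test detects every alternative with exponentially small error. If $\epsilon$ is the integral of that Brownian motion, every copy equals the data and the test never rejects. The theorem of \citet{laumann} therefore needs a hypothesis on the law of $(X,Z)$, and we find the weakest one. We return to the example in Section~\ref{sec:examples}.

Our method avoids mixing times. We follow a single sample position through a fixed number of sweeps of the sampler, show that it behaves like a Markov chain that does not depend on $n$, and determine what this chain remembers.

Section~\ref{sec:background} reviews earlier work, Section~\ref{sec:methods} states the results, Section~\ref{sec:examples} applies them to Gaussian functional data, and Section~\ref{sec:discussion} discusses their scope. The theorems are proved in the appendices.

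The main contribution is Theorem~\ref{th:main}, which gives necessary and sufficient conditions for consistency on the law, the sampler and the regularisation, together with an exponential error bound. There are three further contributions:
\begin{itemize}
\item For every law, we find the limit of the permuted statistic and the exact set of alternatives that the \textsc{cpt} can detect (Theorem~\ref{th:limit}).
\item We show that the PC algorithm with this test almost surely recovers the Markov equivalence class for all large $n$ (Corollary~\ref{cor:pc}).
\item We obtain a dichotomy for Gaussian functional data (Corollary~\ref{cor:gauss}).
\end{itemize}

\section{Background and Related Work}\label{sec:background}

\subsection{Functional Data Analysis}

We regard $X$, $Y$ and $Z$ as random elements of nonzero separable Hilbert spaces, such as $L^2[0,1]$. We observe $n$ independent copies of $(X,Y,Z)$, collected in the arrays $\X,\Y,\Z$. A standard kernel on such a space is the squared-exponential kernel $\exp(-\|x-x'\|^2/2\sigma^2)$ \citep{wynne}. Its mean embedding is injective on finite signed measures \citep[Theorem~3.1]{ziegel}. It is therefore characteristic, and its reproducing kernel Hilbert space (\textsc{rkhs}) is dense in $L^2$ of every probability measure.

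\subsection{Kernel Independence Tests}

Without assumptions, a conditional independence test with uniform level has trivial power \citep{shah}, and even pointwise asymptotic level is incompatible with consistency against all alternatives \citep{sutherland}. For functional data, \citet{lundborg} and \citet{tang} obtain asymptotically calibrated tests from assumptions on regression errors or smoothness. \citet{manten} give a consistency result on path space for tests whose permutations approximately preserve $Z$.

The conditional randomisation test \citep{candes} and the \textsc{cpt} assume instead that $\P_{X|Z}$ is known, as we do throughout. The former draws new values of $X$, and the latter rearranges the observed ones. \citet{berrett} define the \textsc{cpt} through conditional densities and prove that it is valid for any number of sampler sweeps. They examine the number of sweeps needed in practice by simulation.

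For uniform permutations, consistency of kernel independence tests is proved by \citet{rindt}. For Euclidean data, \citet{banerjee} study the validity and consistency of a ball divergence test, with calibration by conditional randomisation or by the \textsc{cpt}. \citet{harchaoui} prove a law of large numbers for Gibbs-weighted matchings of two independent samples. Closest in method is \citet{bordino}, who analyse a pairwise swap chain to obtain power guarantees for a two-sample test with a bounded density ratio, and who suggest extending their techniques to the \textsc{cpt}. We know of no earlier characterisation of the alternatives that the \textsc{cpt} detects, or of the number of sweeps that consistency requires.

\subsection{Causal Structure Learning}

Suppose that a law is Markov and faithful to a directed acyclic graph. If every conditional independence query is answered correctly, the PC algorithm with Meek's rules returns the completed partially directed acyclic graph (\textsc{cpdag}) of its Markov equivalence class \citep{spirtes,meek}. This is the only fact about causal discovery that we use.

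\section{Methods}\label{sec:methods}

\subsection{Conditional independence test on functional data}

Let $V$ denote the variable on which we regress. It is $Z$ unless stated otherwise. We fix kernels $k_1,k_2,k_3$ for $X,Y,V$ and always assume the following.
\begin{itemize}
\item[(K)] The kernels are measurable and bounded by $1$, and their \textsc{rkhs}s $\H_1,\H_2,\H_3$ are separable. The kernels $k_1$ and $k_2$ are characteristic, and $\H_3$ is dense in $L^2(\P_V)$.
\end{itemize}
\citet{laumann} make the stronger assumption that $k_1\otimes k_2$ is characteristic. Boundedness and universality enter their proof through \citet[Theorem~4.4]{park}.

Put $\phi(x)=k_1(x,\cdot)$, $\psi(y)=k_2(y,\cdot)$, $K=(k_3(V_i,V_j))_{i,j}$ and $W=W_\lambda=K(K+n\lambda I)^{-1}$. The test statistic is the average empirical \textsc{hscic},
\begin{equation}\label{eq:stat}
T_\lambda(\X)=\frac1n\sum_{i=1}^n\Big\|\sum_jW_{ij}\,\phi(X_j)\otimes\psi(Y_j)-\Big(\sum_jW_{ij}\phi(X_j)\Big)\otimes\Big(\sum_jW_{ij}\psi(Y_j)\Big)\Big\|.
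\end{equation}
We recompute it on $M$ copies of $\X$, keeping $\Y$ and $K$ fixed, and reject at level $\alpha\in(0,1)$ if
\[
p=\frac{1+\#\{m:T_\lambda(\X^{(m)})\ge T_\lambda(\X)\}}{M+1}\le\alpha .
\]
The number $M$ may vary with $n$. We require only $\alpha(M+1)\ge1$, without which rejection is impossible.

Functional data need not have densities, so we describe the two samplers of \citet{berrett} without them. The \emph{exact sampler} draws the copies independently from the conditional law of $\X$ given $\Z$ and the multiset $\{X_1,\dots,X_n\}$. For the \emph{pairwise sampler}, let
\[
\mu=\P_{XZ}\otimes\P_{XZ},\qquad \tau(x,z,x',z')=(x',z,x,z'),\qquad \mu^\tau=\mu\circ\tau^{-1},\qquad \rho=\frac{d\mu^\tau}{d(\mu+\mu^\tau)}.
\]
We fix a version of $\rho$ that is symmetric in $(x,z)$ and $(x',z')$ and satisfies $\rho+\rho\circ\tau=1$. If $X$ has a conditional density $q$, the odds $\rho/(1-\rho)$ take the usual form $q(x'|z)q(x|z')/\{q(x|z)q(x'|z')\}$.

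A \emph{sweep} draws a uniform permutation of the $n$ positions and groups consecutive entries into $\lfloor n/2\rfloor$ disjoint pairs. It then exchanges the two $X$-values in each pair with probability $\rho$, using an independent uniform variable for each pair. Following \citet{besag}, the sampler runs $S\ge1$ sweeps from the data to obtain a hub, and then obtains each copy by an independent run of $S$ sweeps from the hub. We write $S=\infty$ for the exact sampler.

The decisive property of the law is the following domination condition.
\begin{itemize}
\item[(D)] For $\P_Z$-almost every $z$, the law $\P_{X|Z=z}$ is a point mass or is absolutely continuous with respect to $\P_X$.
\end{itemize}
It holds whenever $X$ has a conditional density with respect to a fixed $\sigma$-finite measure. The density may be discontinuous, unbounded or zero in places.

\begin{theorem}\label{th:main}
Run the test with regularisation strength $\lambda_n>0$ and $S_n\in\{1,2,\dots,\infty\}$ sweeps, where $(S_n)$ is deterministic.
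\begin{enumerate}
\item[(a)] Suppose that $S_n\to\infty$ and $a/n\le\lambda_n\le b_n$ for constants $a>0$ and $b_n\to0$. Within this range, $\lambda_n$ may depend arbitrarily on the data and the copies. If \textup{(D)} holds and $X\nindep Y\mid Z$, there are $C,c>0$, independent of $\alpha$ and $M$, such that
\begin{equation}\label{eq:power}
\P(p>\alpha)\le C\alpha^{-1}e^{-cn}\qquad\text{for all }n.
\end{equation}
\item[(b)] If $\P_{XZ}$ violates \textup{(D)}, there is an alternative with this marginal under which $\P(p\le\alpha)\le\alpha$ for all $n$, $M$, $S_n$ and deterministic $\lambda_n$. The same holds for any other statistic in place of \eqref{eq:stat}.
\item[(c)] Let the kernels be squared-exponential, let the space of $Z$ be infinite-dimensional, and let $(\lambda_n)$ be deterministic. The test is consistent against all alternatives satisfying \textup{(D)} if and only if
\begin{equation}\label{eq:tuning}
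S_n\to\infty,\qquad\lambda_n\to0,\qquad\liminf_{n\to\infty}n\lambda_n>0 .
\end{equation}
If \eqref{eq:tuning} fails, one such alternative has $\liminf_n\P(p\le\alpha)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (a) covers the search for $\lambda^*$ in Algorithm~1 of \citet{laumann}, on any grid in $[a/n,b_n]$. It also allows $S_n=\log\log n$, rounded up. In that case each value can reach only a vanishing fraction of the positions once the pairings are drawn.

\subsection{What conditional permutations can detect}

Let $\nu=\P_X\otimes\P_Z$. By the Lebesgue decomposition, there is a Borel set $N$ with $\nu(N)=0$ outside which $\P_{XZ}$ has a density $r$ with respect to $\nu$. We set $r=0$ on $N$ and define
\[
\zeta(x,z)=\big(z,\ \mathbf 1_N(x,z),\ \mathbf 1_N(x,z)\,x\big),\qquad Z^*=\zeta(X,Z).
\]
Thus $Z^*$ records $Z$, and also records $X$ when the pair falls in the singular part of its law. Such pairs can be recognised after shuffling, as can the singular edges in the planted matching model of \citet[Appendix~E.2]{ding}. With $\psi^*(Z^*)=\E[\psi(Y)\mid Z^*]$, put
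\[
\Delta=\E\big\|\Cov(\phi(X),\psi(Y)\mid V)\big\|,\qquad \Delta^*=\E\big\|\Cov(\phi(X),\psi^*(Z^*)\mid V)\big\|,
\]
where the covariances lie in $\H_1\otimes\H_2$. The first quantity is the mean population \textsc{hscic}.

\begin{theorem}\label{th:limit}
Let $(X,Y,Z)$ have an arbitrary law.
\begin{enumerate}
\item[(a)] If $X\indep Y\mid Z^*$, then $\X,\X^{(1)},\dots,\X^{(M)}$ are exchangeable given $(\Y,\Z)$, for every $S$. Hence $\P(p\le\alpha)\le\alpha$ for every statistic.
\item[(b)] Let $V=Z$ or $V=Z^*$. For all $a,\delta>0$ there are finite $\lambda_0,S_0,C,c>0$ such that, for all $n$ and $S_0\le S\le\infty$, with probability at least $1-Ce^{-cn}$,
\[
|T_\lambda(\X)-\Delta|\le\delta\quad\text{and}\quad|T_\lambda(\X^{(1)})-\Delta^*|\le\delta\qquad\text{for all }\lambda\in[a/n,\lambda_0].
\]
\item[(c)] If $X\nindep Y\mid Z^*$, the test with $V=Z^*$, tuned as in Theorem~\ref{th:main}(a), satisfies \eqref{eq:power}.
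\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The hypothesis that the \textsc{cpt} tests is therefore exactly $X\indep Y\mid Z^*$. It is implied by $X\indep Y\mid Z$, because $Z^*$ is a function of $(X,Z)$ that determines $Z$. Part (a) thus includes the validity of the test.

\subsection{Causal structure learning on functional data}

The dependence on $\alpha$ in \eqref{eq:power} lets the level decrease quickly with $n$.

\begin{corollary}\label{cor:pc}
Let the law of the random functions $X^1,\dots,X^d$ be Markov and faithful to a directed acyclic graph, and absolutely continuous with respect to the product of its marginals. Run the PC algorithm with the test above, using the true conditional laws, squared-exponential kernels, deterministic tuning satisfying \eqref{eq:tuning}, $\alpha=n^{-2}$ and $M=n^2$. Almost surely, it returns the true \textsc{cpdag} for all sufficiently large $n$.
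\end{corollary}
\begin{proof}
There are finitely many possible queries, where an empty conditioning set corresponds to a constant $Z$. Each has a conditional density, so (D) holds. By Theorem~\ref{th:limit}(a) and \eqref{eq:power}, each is answered wrongly with probability at most $\max(n^{-2},Cn^2e^{-cn})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian functional data}

\begin{corollary}\label{cor:gauss}
Let $(X,Z)$ be jointly Gaussian and tune the test as in Theorem~\ref{th:main}(a). If $\P_{XZ}$ is equivalent to $\P_X\otimes\P_Z$, then \eqref{eq:power} holds under every alternative, whether or not $Y$ is Gaussian. Otherwise $p=1$ almost surely for every $n$ and every $Y$.
\end{corollary}
\begin{proof}
In the first case (D) holds. In the second, $\P_{XZ}$ and $\nu$ are mutually singular, since two Gaussian measures are either equivalent or singular \citep[the Feldman--H\'ajek theorem; see][]{bogachev}. Then $Z^*=(Z,1,X)$ almost surely, and every copy equals $\X$ by Lemma~\ref{lem:basic}(iii).
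\end{proof}

\subsection{A historical functional linear model}

Let $Z,B,\bar B$ be independent Brownian motions, viewed in $L^2[0,1]$, and consider the historical model \citep{malfait}
\[
X(t)=\int_0^tZ(s)\,ds+\epsilon(t),\qquad Y(t)=\int_0^tX(s)\,ds+\bar B(t).
\]
For both choices of $\epsilon$ below we have $\Cov(X(1),Y(1)\mid Z)>0$, so the null hypothesis is false.

If $\epsilon=B$, each $\P_{X|Z=z}$ is equivalent to Wiener measure by the Cameron--Martin theorem. Hence (D) holds and the type-II error is exponentially small.

If $\epsilon(t)=\int_0^tB(s)\,ds$, the derivative of $X$ is $Z+B$. Its quadratic covariation with $Z$ along dyadic partitions of $[0,1]$ is almost surely $1$ under $\P_{XZ}$ and $0$ under $\nu$. The two laws are singular, and the test never rejects. With squared-exponential kernels and $\lambda_n=n^{-1/4}$, this example meets the stated hypotheses of \citet[Theorem~1]{laumann}. By Lemma~\ref{lem:basic}(iii), the failure is shared by every permutation scheme that preserves the law of $(\X,\Z)$. The simulations in that paper add independent Gaussian noise on a finite mesh, so they satisfy (D).

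\section{Discussion and Conclusion}\label{sec:discussion}

We have characterised the consistency of the \textsc{hscic} conditional permutation test in terms of the law of $(X,Z)$, the length of the sampler and the regularisation. When conditional densities exist and the exact sampler is used, Theorem~\ref{th:main} confirms the conclusion of \citet{laumann}. It also lowers the admissible order of $\lambda_n$ from above $n^{-1/2}$ to $n^{-1}$ and makes the error exponentially small. When (D) fails, no statistic can make the \textsc{cpt} consistent against all alternatives.

Drawing new values from $\P_{X|Z}$ removes this obstacle. For such copies the proof of Theorem~\ref{th:limit}(b) applies with $Z$ in place of $Z^*$, since Lemma~\ref{lem:forget} becomes Hoeffding's inequality conditional on the copy and $\Z$. The bound \eqref{eq:power} then holds without (D).

Our results assume that $\P_{X|Z}$ is known and that the kernels are fixed, so they do not cover the median heuristic. The constants depend on the alternative, and we make no claim about alternatives that change with $n$. Our proof that $\liminf n\lambda_n>0$ is necessary uses an infinite-dimensional $Z$.

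\appendix

\section{Proof of Theorem~\ref{th:limit}}\label{app:limit}

For arrays $u,v$ of $n$ elements of a Hilbert space, let $\langle u,v\rangle_n=n^{-1}\sum_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_n$. Tensor products of arrays are taken entry by entry. Matrices act by $(Wu)_i=\sum_jW_{ij}u_j$, and both $W_\lambda$ and $I-W_\lambda$ are contractions for $\|\cdot\|_n$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $Ce^{-cn}$ for all $n$. The constants may depend on the law, the kernels and fixed parameters such as tolerances, but not on $n$, $S$ or the weights $w$ below. It suffices to check such a bound for large $n$.

We write $\tilde\X=\X^{(1)}$, and $\X^{[t]}$ for the array after $t$ sweeps from the data. The \emph{state} of position $i$ at time $t$ is $(X_i^{[t]},Z_i)$. Let $Q$ be the Markov kernel of one sweep on the $n$ states.

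\subsection{The sampler}

\begin{lemma}\label{lem:basic}
\textup{(i)} The kernel $Q$ is reversible with respect to $\P_{XZ}^{\otimes n}$, also conditionally on the pairing.
\textup{(ii)} The arrays $\X,\X^{(1)},\dots,\X^{(M)}$ are exchangeable given $\Z$.
\textup{(iii)} If $\X'$ is any random rearrangement of $\X$ such that $(\X',\Z)$ has the law of $(\X,\Z)$, then $\zeta(X_i',Z_i)=Z_i^*$ for all $i$ almost surely.
\end{lemma}
\begin{proof}
Let $\Pi g=(1-\rho)g+\rho\,(g\circ\tau)$. This function is $\tau$-invariant, and so is the measure $\rho\mu=\rho(1-\rho)(\mu+\mu^\tau)$. Hence $\int h\,\Pi g\,d\mu=\int hg\,d\mu$ for bounded $\tau$-invariant $h$. So $\Pi$ is a conditional expectation, that is, an orthogonal projection in $L^2(\mu)$. Given the pairing, a sweep is a tensor product of such projections, which proves (i).

By (i), $\X$ and the copies are independent and identically distributed given $\Z$ and the hub. For the exact sampler the same holds given $\Z$ and the multiset. This proves (ii).

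For $j\ne i$ the pair $(X_j,Z_i)$ has law $\nu$, so it almost surely avoids $N$. Therefore, almost surely,
\[
\zeta(X_i,Z_i)=\Big(Z_i,\ \sum_j\mathbf 1_N(X_j,Z_i),\ \sum_j\mathbf 1_N(X_j,Z_i)X_j\Big).
\]
The same identity holds for $\X'$, by equality in law. Its right side is unchanged by rearrangement, which proves (iii).
\end{proof}

Define a Markov kernel on a single state by
\[
Ag(x,z)=\int\big\{(1-\rho)\,g(x,z)+\rho\,g(x',z)\big\}\,d\P_{XZ}(x',z'),\qquad\rho=\rho(x,z,x',z').
\]
It describes a position that meets a fresh partner at each sweep. Part (ii) of the next lemma is the tree argument from the theory of propagation of chaos \citep{sznitman}.

\begin{lemma}\label{lem:local}
Fix $t\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(i)] For functions $g_i$ with $|g_i|\le2$, the average $n^{-1}\sum_ig_i(X_i^{[t]},Y_i,Z_i)$ is within $\delta$ of its mean w.o.p., with constants depending only on $t$ and $\delta$. This holds both for independent starting triples and for a deterministic starting array.
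\item[(ii)] As $n\to\infty$, the law of the states of position $1$ at times $0,\dots,t$ converges in total variation to that of the Markov chain with kernel $A$ and initial law $\P_{XZ}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The outcome is a function of $n$ starting triples, $t$ uniform permutations and $t\lfloor n/2\rfloor$ uniform variables. Changing one triple, changing one uniform variable, or transposing two entries of one permutation affects at most four positions directly. Each later sweep at most doubles the number of affected positions. So at most $2^{t+1}$ positions differ at time $t$, and the average changes by at most $2^{t+3}/n$. Reveal the triples, the entries of the permutations and the uniform variables one at a time. The resulting martingale has at most $3tn$ increments, each bounded by $2^{t+3}/n$, and the Azuma--Hoeffding inequality applies \citep{mcdiarmid}.

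(ii) Let $D_0(j)=\{j\}$. Let $D_s(j)=D_{s-1}(j)\cup D_{s-1}(j')$ if $j$ is paired with $j'$ in sweep $s$, and $D_s(j)=D_{s-1}(j)$ if it is unpaired. By induction, $|D_s(j)|\le2^s$ and each position lies in at most $2^s$ of the sets $D_s(j)$. Thus at most $4^{s-1}$ positions $j$ have $D_{s-1}(j)\cap D_{s-1}(1)\ne\emptyset$. With probability $1-O(4^t/n)$, position $1$ therefore has in every sweep $s\le t$ a partner $j_s$ with $D_{s-1}(j_s)\cap D_{s-1}(1)=\emptyset$.

Condition on such pairings. The history of position $j$ up to time $s-1$ depends only on the starting states in $D_{s-1}(j)$ and on the uniform variables of earlier pairs inside that set. So the state of $j_s$ at time $s-1$ is independent of the history of position $1$. It has law $\P_{XZ}$ by Lemma~\ref{lem:basic}(i), and hence each step of position $1$ follows $A$.
\end{proof}

\begin{lemma}\label{lem:ergodic}
If $f\in L^2(\P_{XZ})$ and $\E[f(X,Z)\mid Z^*]=0$, then $A^tf\to0$ in $L^2(\P_{XZ})$.
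\end{lemma}
\begin{proof}
We have $\langle g,Ah\rangle=\langle g\otimes1,\Pi(h\otimes1)\rangle_{L^2(\mu)}$, so $A$ is self-adjoint and $0\le A\le I$. By the spectral theorem, $A^tf$ converges to the projection of $f$ on $\ker(I-A)$. It suffices to show that every $g$ with $Ag=g$ is almost surely a function of $Z^*$.

Since $\rho\mu$ is $\tau$-invariant,
\[
0=\langle g,(I-A)g\rangle=\frac12\int\{g(x,z)-g(x',z)\}^2\rho\,d\mu .
\]
The measure $\nu\otimes\nu$ is also $\tau$-invariant, so
\[
\mu\ge r(x,z)r(x',z')\,\nu\otimes\nu,\qquad\mu^\tau\ge r(x',z)r(x,z')\,\nu\otimes\nu .
\]
Moreover $\mu^\tau(\rho=0)=0$. It follows that $g(x,z)=g(x',z)$ for $\nu\otimes\nu$-almost every point at which these four values of $r$ are positive.

Put $R(x,x')=\int r(x,z')r(x',z')\,d\P_Z(z')$. By Fubini's theorem, $g(x,z)=g(x',z)$ almost everywhere on $\{R>0\}$ for the measure
\[
r(x,z)\,r(x',z)\,d\P_X(x)\,d\P_X(x')\,d\P_Z(z).
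\]
This measure gives $\{R=0\}$ the mass $\int_{\{R=0\}}R\,d(\P_X\otimes\P_X)=0$. Hence, for almost every $z$, the function $g(\cdot,z)$ is constant $r(\cdot,z)\P_X$-almost everywhere. So $g$ is almost surely a function of $z$ outside $N$. On $N$, the value $\zeta(x,z)$ determines $(x,z)$.
\end{proof}

The next lemma says that a copy cannot predict any part of the data that is centred given $Z^*$.

\begin{lemma}\label{lem:forget}
Let $\xi_i=\xi(X_i,Y_i,Z_i)\in[-2,2]$ with $\E[\xi_i\mid Z_i^*]=0$, and let $\delta>0$. There is a finite $S_0$ such that, for $S_0\le S\le\infty$ and every measurable $w=w(\tilde\X,\Z)\in[-1,1]^n$, we have $|\langle w,\xi\rangle_n|\le\delta$ w.o.p.
\end{lemma}
\begin{proof}
Let $f(X_i,Z_i)=\E[\xi_i\mid X_i,Z_i]$, and let $f_i$ denote $f$ evaluated at position $i$. Given $(\X,\Z,\tilde\X)$, the variables $\xi_i-f_i$ are independent, centred and bounded. Hoeffding's inequality gives $|\langle w,\xi-f\rangle_n|\le\delta/4$ w.o.p.

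By Lemma~\ref{lem:ergodic}, we can fix $t$ with $\langle f,A^{2t}f\rangle<(\delta/4)^2$. Set $S_0=t$. For $S\ge t$, the copy can be generated from $(\X^{[t]},\Z)$ and independent randomness. For finite $S$ we run $2S-t$ further sweeps. For $S=\infty$ we use that $\X^{[t]}$ and $\X$ have the same multiset. By reversibility, given $(\X^{[t]},\Z,\tilde\X)$, the array $\X$ is therefore distributed as the outcome of $t$ sweeps from $(\X^{[t]},\Z)$. The weights are fixed under this conditioning, so Lemma~\ref{lem:local}(i) gives, w.o.p.,
\[
|\langle w,f\rangle_n|\le\frac\delta4+\Gamma(\X^{[t]},\Z),\qquad\Gamma=\frac1n\sum_i|Q^tf_i| .
\]
The states at time $t$ are independent with law $\P_{XZ}$. By symmetry, reversibility and Lemma~\ref{lem:local}(ii),
\[
(\E\Gamma)^2\le\|Q^tf_1\|_{L^2}^2=\langle f_1,Q^{2t}f_1\rangle\longrightarrow\langle f,A^{2t}f\rangle .
\]
Thus $\E\Gamma\le\delta/4$ for large $n$. Finally, run the sweeps with the same randomness from two arrays that differ in one state. As in Lemma~\ref{lem:local}(i), the two values of $\Gamma$ differ by at most $2^{t+3}/n$. The bounded differences inequality gives $\Gamma\le\delta/2$ w.o.p.
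\end{proof}

\subsection{The regression}

We use a form of the effective dimension argument for ridge regression \citep[see][]{caponnetto} that does not require independent noise.

\begin{lemma}\label{lem:smooth}
Let $a,\delta>0$ and let $u\in[-2,2]^n$ be random. Suppose that $\P(|\langle w,u\rangle_n|>\delta^2)\le C_1e^{-c_1n}$ for every measurable $w=w(\V)\in[-1,1]^n$. Then $\sup_{\lambda\ge a/n}\|W_\lambda u\|_n\le8\delta$ w.o.p., with constants that depend on $u$ only through $C_1$ and $c_1$.
\end{lemma}
\begin{proof}
Let $L$ be the span of the eigenvectors of $K$ with eigenvalue above $a\delta$, and put $\varepsilon=c_1/(2\log5)$. For an orthonormal basis $(e_l)$ of $\H_3$, we have $k_3(v,v')=\sum_le_l(v)e_l(v')$. Splitting this sum after $d$ terms writes $K$ as a matrix of rank at most $d$ plus a positive semidefinite matrix $K'$. By Weyl's inequality,
\[
\dim L\le d+\frac{\tr K'}{a\delta},\qquad\tr K'=\sum_i\sum_{l>d}e_l(V_i)^2 .
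\]
The inner sums lie in $[0,1]$, and their mean is at most $\varepsilon a\delta/4$ for a large fixed $d$. By Hoeffding's inequality, $\dim L\le\varepsilon n$ w.o.p.

On this event choose, measurably in $\V$, a $1/2$-net of the unit sphere of $(L,\|\cdot\|_n)$ with at most $5^{\varepsilon n}$ elements. For $v$ in the net put $v_i'=v_i\mathbf 1\{|v_i|\le1/\delta\}$. Then $|v_i-v_i'|\le\delta v_i^2$, so $|\langle v-v',u\rangle_n|\le2\delta$. Apply the hypothesis to each $w=\delta v'$. Outside an event of probability $C_1e^{-c_1n/2}$, we get $|\langle v,u\rangle_n|\le3\delta$ throughout the net. The projection of $u$ on $L$ then has norm at most $6\delta$. For $\lambda\ge a/n$, the eigenvalues of $W_\lambda$ on $L^\perp$ are at most $\delta$. Hence $\|W_\lambda u\|_n\le6\delta+2\delta$.
\end{proof}

\begin{lemma}\label{lem:regress}
Let $F_i=F(X_i,Y_i,Z_i)$ lie in the unit ball of a separable Hilbert space, and let $m_i=m(V_i)=\E[F_i\mid V_i]$. For $a,\eta>0$ there is $\lambda_0>0$ such that $\|W_\lambda F-m\|_n\le\eta$ for all $\lambda\in[a/n,\lambda_0]$, w.o.p.
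\end{lemma}
\begin{proof}
Write $W_\lambda F-m=W_\lambda u-(I-W_\lambda)m$ with $u=F-m$, and fix an orthonormal basis $(e_l)$ of the space. Let $u^d$ be the projection of $u$ on the first $d$ basis vectors. For a large fixed $d$, Hoeffding's inequality gives $\|u-u^d\|_n\le\eta/4$ w.o.p. Given $\V$, each coordinate of $u^d$ is an array of independent centred variables in $[-2,2]$. It therefore satisfies the hypothesis of Lemma~\ref{lem:smooth} for every $\delta$. Taking $\delta=\eta/(32\sqrt d)$ gives $\sup_{\lambda\ge a/n}\|W_\lambda u\|_n\le\eta/2$ w.o.p.

By (K), there is a finite sum $h=\sum_lh_le_l$ with $h_l\in\H_3$ and $\E\|m(V)-h(V)\|^2<(\eta/4)^2$. It is bounded, so $\|m-h\|_n\le\eta/4$ w.o.p. The array $W_\lambda h_l$ consists of the values of the minimiser of $\|g-h_l\|_n^2+\lambda\|g\|_{\H_3}^2$. Comparison with $g=h_l$ yields $\|(I-W_\lambda)h\|_n^2\le\lambda\sum_l\|h_l\|_{\H_3}^2$. This is at most $(\eta/4)^2$ for $\lambda\le\lambda_0$ if $\lambda_0$ is small.
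\end{proof}

\subsection{Completion of the proof}

\emph{Part (a).} Given $\X$, $\Z$ and the copies, the law of $\Y$ is $\bigotimes_i\P_{Y|Z^*=Z_i^*}$. By Lemma~\ref{lem:basic}(iii), the $Z_i^*$ are the same whether computed from $\X$ or from any copy. The exchangeability in Lemma~\ref{lem:basic}(ii) therefore holds jointly with $\Y$. The $M+1$ values of any statistic are then exchangeable, which gives $\P(p\le\alpha)\le\alpha$.

\medskip\noindent
\emph{Part (b).} Put $\eta=\delta/8$. For arrays with $\|v\|_n\le1$ and $\|u'\|_n\le1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:lip}
\frac1n\sum_i\Big|\,\|F_i-u_i\otimes v_i\|-\|F_i'-u_i'\otimes v_i'\|\,\Big|\le\|F-F'\|_n+\|u-u'\|_n+\|v-v'\|_n .
\end{equation}
All bounds below hold w.o.p., simultaneously for $\lambda\in[a/n,\lambda_0]$, where $\lambda_0$ is the smallest of the finitely many values supplied by Lemma~\ref{lem:regress}.

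Apply that lemma to $\phi(X)\otimes\psi(Y)$, $\phi(X)$ and $\psi(Y)$. By \eqref{eq:lip}, $T_\lambda(\X)$ is within $3\eta$ of the sample average of $\|\Cov(\phi(X),\psi(Y)\mid V)\|$. By Hoeffding's inequality it is within $4\eta$ of $\Delta$.

For the copy, put $\tilde\phi_i=\phi(\tilde X_i)$ and $\xi_i=\psi(Y_i)-\psi^*(Z_i^*)$. By Lemma~\ref{lem:basic}(iii),
\[
\tilde\phi_i\otimes\psi(Y_i)=\phi(\tilde X_i)\otimes\psi^*(\zeta(\tilde X_i,Z_i))+\tilde\phi_i\otimes\xi_i .
\]
The pair $(\tilde\X,\Z)$ has the law of $(\X,\Z)$ and yields the same $\V$. So Lemma~\ref{lem:regress} applies to the functions $\phi(X)\otimes\psi^*(Z^*)$ and $\phi(X)$ evaluated on the copy. Since $\E[\psi^*(Z^*)\mid V]=\E[\psi(Y)\mid V]$, the same argument gives
\[
|T_\lambda(\tilde\X)-\Delta^*|\le4\eta+\|W_\lambda(\tilde\phi\otimes\xi)\|_n .
\]

Project $\tilde\phi$ and $\xi$ on the first $d$ vectors of orthonormal bases of $\H_1$ and $\H_2$. Each of the two arrays has bounded, independent and identically distributed entries. For a large fixed $d$, Hoeffding's inequality bounds both projection errors by $\eta$. The error in $\tilde\phi\otimes\xi$ is then at most $3\eta$.

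There remain at most $d^2$ real arrays $u_i=\tilde\phi_{i,k}\,\xi_{i,l}$. For $w(\V)\in[-1,1]^n$, the weights $w_i\tilde\phi_{i,k}$ lie in $[-1,1]$ and are functions of $(\tilde\X,\Z)$. Apply Lemma~\ref{lem:forget} to each coordinate of $\xi$ with tolerance $(\eta/8d)^2$, and let $S_0$ be the largest of the resulting values. For $S\ge S_0$, Lemma~\ref{lem:smooth} gives $\|W_\lambda u\|_n\le\eta/d$ for each of these arrays. Hence $\|W_\lambda(\tilde\phi\otimes\xi)\|_n\le4\eta$, which proves (b).

\medskip\noindent
\emph{Part (c).} We prove the following for either choice of $V$.
\begin{equation}\label{eq:claim}
\text{If }\Delta^*=0\text{ and }X\nindep Y\mid V,\text{ the test tuned as in Theorem~\ref{th:main}(a) satisfies \eqref{eq:power}.}
\end{equation}
This gives (c), because $\Delta^*=0$ when $V=Z^*$.

First, $\Delta>0$, by an argument of \citet{lyons}. Consider a law with $\Cov(\phi(X),\psi(Y))=0$. For $g\in\H_2$, the signed measure $B\mapsto\Cov(\mathbf 1_B(X),g(Y))$ has mass zero and embedding zero. It vanishes because $k_1$ is characteristic. For the same reason, $B'\mapsto\Cov(\mathbf 1_B(X),\mathbf 1_{B'}(Y))$ then vanishes for each $B$, so $X$ and $Y$ are independent. Applied to the conditional laws given $V$, this shows that $\Delta=0$ implies $X\indep Y\mid V$.

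Now use (b) with $\delta=\Delta/3$, and let $n$ be so large that $b_n\le\lambda_0$ and $S_n\ge S_0$. Since (b) is uniform in $\lambda$, each copy satisfies $\P\{T_{\lambda_n}(\X^{(m)})\ge T_{\lambda_n}(\X)\}\le Ce^{-cn}$, however $\lambda_n$ is selected. If $p>\alpha$, at least $\lfloor\alpha(M+1)\rfloor\ge\alpha(M+1)/2$ of these events occur. Markov's inequality gives $\P(p>\alpha)\le2C\alpha^{-1}e^{-cn}$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Parts (a) and (b)}

Let $N_z=\{x:(x,z)\in N\}$. For almost every $z$ we have $\P_X(N_z)=0$, and $\P_{X|Z=z}$ has density $r(\cdot,z)$ with respect to $\P_X$ outside $N_z$. For such $z$, absolute continuity of $\P_{X|Z=z}$ is equivalent to $\P_{X|Z=z}(N_z)=0$. Also, $Z^*$ is degenerate given $Z=z$ exactly when $\P_{X|Z=z}(N_z)=0$ or $\P_{X|Z=z}$ is a point mass. Thus (D) holds if and only if $Z^*$ is almost surely a function of $Z$.

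Under (D) we therefore have $\Delta^*=0$ for $V=Z$, and \eqref{eq:claim} proves (a).

If (D) fails, there is a Borel set $B$ such that $0<\P(Z^*\in B\mid Z)<1$ with positive probability. Take $y\ne0$ and $Y=\mathbf 1\{Z^*\in B\}\,y$. This is a function of $(X,Z)$ that is not almost surely a function of $Z$, so $X\nindep Y\mid Z$. It is a function of $Z^*$, so $X\indep Y\mid Z^*$. Theorem~\ref{th:limit}(a) proves (b).

\subsection{Part (c)}

Sufficiency follows from (a). If \eqref{eq:tuning} fails, one of the following holds along a subsequence, to which we restrict attention:
\[
\text{(I) }\lambda_n\to0\text{ and }S_n=S<\infty;\qquad\text{(II) }\lambda_n\to\lambda\in(0,\infty];\qquad\text{(III) }n\lambda_n\to0 .
\]
Write $T=T_{\lambda_n}$. Rejection requires at least $(1-\alpha)(M+1)$ copies with a statistic below $T(\X)$. By Markov's inequality,
\[
\P(p\le\alpha)\le(1-\alpha)^{-1}\,\P\{T(\tilde\X)<T(\X)\}.
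\]
We construct alternatives for which the right side has lower limit zero. In each, $X$ takes finitely many values, so (D) holds. Also $Y=y_J$ for a binary $J$ and two distinct points $y_0,y_1$, and we put $v=\psi(y_1)-\psi(y_0)$.

We use one fact about a variable with finitely many values. Call the positions that share a value a \emph{cell}, and let $E$ be the matrix that averages within cells. Since $k_3$ is strictly positive definite, the Gram matrix has the same range as $E$, and its nonzero eigenvalues are at least a constant times $n$ with probability tending to one.

\paragraph{Case (I): boundedly many sweeps.}
Let $Z$ be uniform on $\{z_0,z_1\}$. Let $X$ be uniform on $\{x_0,x_1,x_2\}$ given $z_0$, and uniform on $\{x_0,x_1\}$ given $z_1$. Put
\[
\P(J=1\mid X,Z)=\tfrac12\{1+f(X,Z)\},\qquad f(\cdot,z_0)=(0,1,-1),\qquad f(\cdot,z_1)=0 .
\]
Then $X\nindep Y\mid Z$. A swap that would place $x_2$ at $z_1$ has probability $0$, and every other swap has probability $1/2$. At a position with $Z=z_0$, the kernel $A$ is therefore
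\[
A_0=\frac1{24}\begin{pmatrix}17&5&2\\5&17&2\\2&2&20\end{pmatrix}.
\]
Its eigenvectors $(1,1,-2)$ and $(1,-1,0)$ have eigenvalues $3/4$ and $1/2$, and $f(\cdot,z_0)$ is half their difference. Hence $(g_0,g_1,g_2)=A_0^{2S}f(\cdot,z_0)$ has sum zero and
\[
g_0=\tfrac12\big\{(3/4)^{2S}-(1/2)^{2S}\big\}>0 .
\]

Given $(X_1,Z_1)$, the variable $J_1$ is independent of $\tilde X_1$. By both parts of Lemma~\ref{lem:local}, the empirical law of $(\tilde X_i,J_i,Z_i)$ converges in probability to the law obtained by moving $X$ for $2S$ steps of $A$. Since $\lambda_n\to0$, we also have $\|W-E\|_{\rm op}\to0$ in probability. By \eqref{eq:lip} and the symmetry of $A_0$, in probability,
\[
T(\X)\to\frac{\|v\|}{12}\|\phi(x_1)-\phi(x_2)\|,\qquad T(\tilde\X)\to\frac{\|v\|}{12}\Big\|\sum_{j=0}^2g_j\phi(x_j)\Big\| .
\]
As $x_2\to x_1$, the first limit tends to $0$ and the second to $g_0\|v\|\,\|\phi(x_0)-\phi(x_1)\|/12>0$. Any fixed $x_2\ne x_1$ close enough to $x_1$ gives the required alternative.

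\paragraph{A common construction for (II) and (III).}
Let $Z$ be independent of $(X,Y)$, and let $X=x_H$ with $x_0\ne x_1$. The pair $(H,J)$ has the law $P_\kappa$ of two Bernoulli$(3/4)$ variables with covariance $\kappa\in[-1/32,0)$. Put $u=\phi(x_1)-\phi(x_0)$, $\bar\phi=\E\phi(X)$ and $\bar\psi=\E\psi(Y)$.

Here $\rho=1/2$, so $\tilde X_i=X_{\pi(i)}$ for a permutation $\pi$ independent of the data. Its fraction $\theta_n$ of fixed points is at most $3/4$ with probability tending to one, uniformly in $S$. For $S=\infty$ this holds because $\pi$ is uniform. For finite $S$, condition on everything except the swaps of the last sweep. Each paired position is then fixed with probability at most $1/2$, independently across pairs, and Hoeffding's inequality applies.

Given $\pi$, the pair $(H_{\pi(i)},J_i)$ has law $P_\kappa$ if $\pi(i)=i$ and law $P_0$ otherwise. It is independent of all but at most two of the other pairs. By Chebyshev's inequality, the empirical law of these pairs is $P_{\theta_n\kappa}+o_{\P}(1)$. The same holds within each cell of any fixed finitely valued function of $Z$.

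In both cases we will find a constant $\gamma_n>0$ and a continuous function $G$, strictly increasing on $[\kappa,0]$, such that
\begin{equation}\label{eq:G}
T(\X)/\gamma_n=G(\kappa)+o_{\P}(1),\qquad T(\tilde\X)/\gamma_n=G(\theta_n\kappa)+o_{\P}(1).
\end{equation}
Since $G(3\kappa/4)>G(\kappa)$, this implies $\P\{T(\tilde\X)<T(\X)\}\to0$.

\paragraph{Case (II): too much regularisation.}
Take $Z$ constant. Then $W_{ij}=\gamma_n/n$ with $\gamma_n=1/(1+\lambda_n)\to\gamma<1$. So \eqref{eq:G} holds with
\[
G(s)=\|s\,u\otimes v+(1-\gamma)\,\bar\phi\otimes\bar\psi\| .
\]
We have $\langle u,\bar\phi\rangle=\{1-k_1(x_0,x_1)\}/2>0$, and likewise $\langle v,\bar\psi\rangle>0$. Thus $G^2$ has a positive derivative at $0$, and it suffices to take $|\kappa|$ small.

\paragraph{Case (III): too little regularisation.}
Take $\kappa=-1/32$, and let $\sigma$ be the bandwidth of $k_3$. Set $Z=\sigma\sum_{l\ge1}2^{-l/2}U_l$, where the $U_l$ are independent and uniform on disjoint finite subsets of an orthonormal sequence. The sizes $d_l$ of these subsets are chosen below. Then
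\[
k_3(Z,Z')=\exp\Big(-\sum_l2^{-l}\mathbf 1\{U_l\ne U_l'\}\Big).
\]
Fix $k$, and let $K^0$ be the Gram matrix of the finitely valued variable $\sigma\sum_{l<k}2^{-l/2}U_l$. If the $n$ sampled values of $U_l$ are distinct for every $l\ge k$, then
\begin{equation}\label{eq:K}
K=(1-\eta)K^0+\eta I,\qquad\eta=1-\exp(-2^{1-k}).
\end{equation}

We first prove \eqref{eq:G} for the statistic computed from the right side of \eqref{eq:K}, with $k$ fixed. Let $\gamma_n=n\lambda_n/(\eta+n\lambda_n)$, which tends to $0$. Then $W=I-\gamma_nR$, where
\[
R=(\eta+n\lambda_n)\big\{(1-\eta)K^0+(\eta+n\lambda_n)I\big\}^{-1}.
\]
We have $\|R\|_{\rm op}\le1$, and $\|R-(I-E)\|_{\rm op}\to0$ in probability, where $E$ averages within the cells of $K^0$.

Let $\phi$ and $\psi$ now denote the feature arrays of the data or of the copy, and let $s=\kappa$ or $s=\theta_n\kappa$ respectively. After division by $\gamma_n$, the $i$th expression inside the norm in \eqref{eq:stat} equals
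\[
(R\phi)_i\otimes\psi_i+\phi_i\otimes(R\psi)_i-(R(\phi\otimes\psi))_i-\gamma_n(R\phi)_i\otimes(R\psi)_i .
\]
Drop the last term and replace $R$ by $I-E$. Then replace the cell averages of $\phi$, $\psi$ and $\phi\otimes\psi$ by $\bar\phi$, $\bar\psi$ and $\bar\phi\otimes\bar\psi+s\,u\otimes v$. These steps change the average norm by $o_{\P}(1)$, and they leave $(\phi_i-\bar\phi)\otimes(\psi_i-\bar\psi)+s\,u\otimes v$. Hence \eqref{eq:G} holds with
\begin{align*}
\frac{G(s)}{\|u\|\|v\|}&=\E_{P_s}\big|(H-\tfrac34)(J-\tfrac34)+s\big|\\
&=2\big(\tfrac9{16}+s\big)\big(\tfrac1{16}+s\big)+2\big(\tfrac3{16}-s\big)^2=\tfrac9{64}+\tfrac s2+4s^2 ,
\end{align*}
which is strictly increasing on $[-1/32,0]$.

The statistic just analysed involves only $d_1,\dots,d_{k-1}$, so we can choose the sizes recursively. Given these, take $n_k>n_{k-1}$ in the subsequence such that this statistic has $\P\{T(\tilde\X)<T(\X)\}\le1/k$, and set $d_k=2^kn_k^2$. At sample size $n_k$, the identity \eqref{eq:K} fails with probability at most $\sum_{l\ge k}n_k^2/d_l\le2^{1-k}$. For the resulting fixed law, the actual statistic therefore has $\P\{T(\tilde\X)<T(\X)\}\le1/k+2^{1-k}$ at sample size $n_k$, and this tends to zero. \qed

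\end{document}
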